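# A SHARP LOWER DEVIATION INEQUALITY FOR U-STATISTICS OF ORDER 2 WITH BOUNDED POSITIVE SEMIDEFINITE KERNEL

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a canonical U-statistic of order 2, built on $n$ i.i.d. variables with a bounded positive semidefinite kernel. We show that its lower tail obeys the exponential bound for a sum of $n^2/2$ independent symmetric terms, up to a factor 2 in front of the exponential. The exponent is optimal and the positivity is necessary. The result applies, at every resolution, to wavelet estimators of the squared norm of a density whose projection kernel is bounded.

**Résumé.** Pour un échantillon i.i.d. et un noyau borné de type positif, les déviations à gauche d'une U-statistique canonique d'ordre 2 vérifient, à un facteur 2 près, la borne exponentielle d'une somme de $n^2/2$ termes symétriques indépendants. L'exposant est optimal.

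**AMS Subject Classification.** 60E15, 60F10, 62G05.

*Keywords and phrases:* U-statistics, lower deviations, positive semidefinite kernels, wavelets.

## 1. Introduction and main results

The variables $\xi,\eta,\xi_1,\xi_2,\dots$ are independent, with common law $F$ on a measurable space $\mathbb X$, and $f$ is a bounded symmetric measurable function on $\mathbb X^2$. As in Bretagnolle [6], we write

$$\pi_1f(x)=Ef(x,\eta)-Ef,\qquad \pi_2f(x,y)=f(x,y)-\pi_1f(x)-\pi_1f(y)-Ef,$$

and $U_n^{(2)}(f)=\sum_{1\le i\ne j\le n}f(\xi_i,\xi_j)$. We set

$$V_n=\tfrac12U_n^{(2)}(\pi_2f),\qquad b=\|\pi_2f\|_\infty,\qquad \sigma^2=E(\pi_2f)^2,\qquad w=n^2\sigma^2/2,$$

and suppose $n\ge2$ and $\sigma>0$. Thus $w=\frac n{n-1}\operatorname{Var}V_n$.

For $\mathbb X=\mathbb R$, Bretagnolle attaches to a partition $D$ a norm $\|f\|_D$ and the probability $v_D(F)$ that $\xi$ and $\eta$ fall in the same cell. They satisfy $\sigma^2\le\|f\|_D^2v_D(F)$ and $b\le4\|f\|_D$. His inequality reads

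$$P\Big(|U_n^{(2)}(\pi_2f)|\ge C\|f\|_D\max\big(n\sqrt{v_D(F)},1\big)\,x^2\Big)\le e^{6-x}.\tag{B}$$

The standard bound today is that of Giné, Latała and Zinn [12]. Let $\mu_*$ be the norm of $\pi_2f$ as an operator on $L_2(F)$, and let $\sigma_*^2=\sup_xE\,\pi_2f(x,\eta)^2$. Then

$$P\Big(|U_n^{(2)}(\pi_2f)|\ge C\big(n\sigma\sqrt x+n\mu_*x+\sqrt n\,\sigma_*x^{3/2}+bx^2\big)\Big)\le Ce^{-x}.\tag{GLZ}$$

In both formulas $C$ is universal. Explicit constants for (GLZ) are in [13], and versions for higher orders and for Poisson processes are in [1, 2, 4].

Remark 3 of [6] shows that the term $x^2$ is right up to logarithms. The example given there converges to $Y^2-3Y+1$ with $Y$ Poisson, a variable which is never less than $-1$. Its kernel is positive semidefinite, and so are all the wavelet kernels for which (B) was designed. We therefore ask: *how large can the lower deviations be for such kernels?* This is the side that governs upper confidence bounds for a squared distance, and the error of the second kind of a quadratic test.

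**Hypothesis (P).** $E\big[\pi_2f(\xi,\eta)\varphi(\xi)\varphi(\eta)\big]\ge0$ for every $\varphi\in L_2(F)$.

It holds for every $F$ when $f(x,y)=\sum_\lambda\varphi_\lambda(x)\varphi_\lambda(y)$ with $\sum_\lambda\varphi_\lambda^2$ bounded. The values of $f$ may have either sign.

**Theorem 1.** *Under (P), for every $t\ge0$,*

$$Ee^{-tV_n}\le2\exp\Big(w\,\frac{\cosh(bt)-1}{b^2}\Big).$$

*If $N$ is Poisson with mean $n$ and independent of the sample, the same bound holds for $V_N$ without the factor 2.*

**Corollary 1.** *Let $h(y)=y\operatorname{arsinh}y-\sqrt{1+y^2}+1$. Under (P), for every $x>0$,*

$$P\Big(\min_{m\le n}V_m\le-x\Big)\le2\exp\Big(-\frac w{b^2}\,h\Big(\frac{bx}w\Big)\Big),\tag{1}$$

$$P\Big(U_n^{(2)}(\pi_2f)\le-2n\sigma\sqrt x-\tfrac23bx\Big)\le2e^{-x}.\tag{2}$$

So on this side the two middle terms of (GLZ) disappear, and $bx^2$ becomes $bx$. In the notation of (B), the deviation in (2) is at most $\|f\|_D\big(2n\sqrt{v_D(F)x}+8x/3\big)$. The exponent in Theorem 1 is the one attached to Prokhorov's extremal law [19] for sums of independent symmetric variables, bounded by $b$, with total variance $w$.

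The following points are established in the Discussion.

**Remark 1:** The function $h$ cannot be increased at any point. The extremal case is the Haar wavelet at a resolution $2^\ell$ of order $n^2$, the end of the range considered in [6].

**Remark 2:** Hypothesis (P) is necessary and sufficient for a lower deviation bound of Bernstein type valid for all $n$.

**Remark 3:** The terms of $V_n$ cannot simply be replaced by independent copies.

The next result takes the whole spectrum into account. Let $\mu_k$ be the non-zero eigenvalues of $\pi_2f$ on $L_2(F)$, with orthonormal eigenfunctions $e_k$, and let the $\mathcal N_k$ be independent standard normal variables. It is classical [21, §5.5.2] that $V_n/n$ converges in law to

$$\mathcal V=\tfrac12\sum_k\mu_k(\mathcal N_k^2-1).$$

Under (P) we put $\Delta=\sum_k\mu_ke_k^2$. We shall see that $\Delta\le b$ almost surely.

**Theorem 2.** *Assume (P) and let $t>0$. Let $\lambda_k$ be the eigenvalues of the kernel $\pi_2f$ on $L_2$ of the measure $n\Delta^{-1}(e^{t\Delta}-1)F$, the density being $nt$ where $\Delta=0$. Then*

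$$Ee^{-tV_n}\le2\prod_k\frac{e^{\lambda_k/2}}{\sqrt{1+\lambda_k}}\le2\,E\exp\Big(-\frac{e^{bt}-1}b\,n\mathcal V\Big).$$

The linear part of the U-statistic can be included, with essentially the true variance in the leading term.

**Theorem 3.** *Assume (P) and $\pi_1f\ge-a$. Let $\hat\theta=U_n^{(2)}(f)/(n(n-1))$. For every $x>0$,*

$$P\Big(\hat\theta\le Ef-\sqrt{\tfrac{2n}{n-1}\operatorname{Var}(\hat\theta)\,x}-\Big(\frac{4a}n+\frac{2b}{3n(n-1)}\Big)x\Big)\le2e^{-x}.$$

**Main application:** Let $F$ have a density $p\in L_2(\mathbb R)$. Let $(\varphi_\lambda)$ be an orthonormal system of $L_2(\mathbb R)$ such that

$$\kappa=\sup_x\sum_\lambda\varphi_\lambda(x)^2<\infty,$$

and take $f(x,y)=\sum_\lambda\varphi_\lambda(x)\varphi_\lambda(y)$. Then $\hat\theta$ is the unbiased estimator of $\theta=\|\bar p\|_2^2$, where $\bar p$ is the projection of $p$ on the system. Theorem 3 applies with $a=\theta-\inf\bar p$. For the part of order 2 we get the following bound.

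**Corollary 2.** *In this setting, for every $x>0$,*

$$P\Big(\frac{U_n^{(2)}(\pi_2f)}{n(n-1)}\le-\frac{2\|p\|_2\sqrt{\kappa x}}{n-1}-\frac{8\kappa x}{3n(n-1)}\Big)\le2e^{-x}.$$

For a function $\Phi$, put $b(\Phi)=\sup_x\sum_{\lambda\in\mathbb Z}\Phi(x+\lambda)^2$. This is finite under Hypothesis (H) of [6]. For an orthonormal wavelet basis generated by $(\Phi_1,\Phi)$ and stopped at level $L$, we have $\kappa\le2^{L+1}\max(b(\Phi_1),b(\Phi))$, so all levels up to $L$ are treated at once.

For a single level, [6] considers $f_\ell(x,y)=\sum_\lambda\Phi(2^\ell x+\lambda)\Phi(2^\ell y+\lambda)$ and $Z_{\ell,n}=2^{\ell/2}U_n^{(2)}(\pi_2f_\ell)/\sqrt{n(n-1)}$. Corollary 2 with $\kappa=2^\ell b(\Phi)$ gives

$$P\Big(\sqrt{\tfrac{n-1}n}\,Z_{\ell,n}\le-2\|p\|_2\sqrt{b(\Phi)x}-\frac83\,b(\Phi)\,\frac{2^{\ell/2}}n\,x\Big)\le2e^{-x}.$$

No relation between $n$ and $\ell$ is needed, and $p$ may be unbounded.

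## 2. Discussion

**a) About Theorem 1.**

*Proof of Remark 1:* Let $F$ be uniform on $[0,1)$, let $\Phi=1_{[0,1/2)}-1_{[1/2,1)}$, and take $f=f_\ell$. This kernel is canonical, with $b=1$ and $w=n^22^{-\ell-1}$. Let $n,\ell\to\infty$ with $w\to w_0>0$.

The probability that some dyadic cell of level $\ell$ contains three points is at most $n^32^{-2\ell}$, which tends to 0. As in the birthday problem, the number of cells containing two points is asymptotically Poisson with mean $w_0$. Each such cell contributes an independent sign to $V_n$. Hence $V_n$, and likewise $V_N$, converges in law to the difference $X$ of two independent Poisson variables with mean $w_0/2$. Now

$$Ee^{-tX}=\exp\big(w_0(\cosh t-1)\big).$$

By Fatou's lemma, the bound for $V_N$ in Theorem 1 is attained in the limit, for every $t$ and $w_0$.

By Cramér's theorem, $P(X<-y'w_0)=\exp(-w_0h(y')+o(w_0))$ as $w_0\to\infty$. Letting $y'$ decrease to $y$, we see that $h(y)$ cannot be replaced in (1) by a larger number, even if 2 is replaced by another constant.

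*Proof of Remark 2:* The precise claim is that (P) holds if and only if there are $c,C>0$, possibly depending on $f$ and $F$, such that

$$P(V_n\le-x)\le C\exp\big(-cx^2/(n^2+x)\big)\quad\text{for all }n\ge2,\ x>0.\tag{3}$$

Under (P), this follows from (1), since $h(y)\ge y^2/(2+2y/3)$.

Conversely, (3) with $x=ny$ and $n\to\infty$ gives $P(\mathcal V<-y)\le Ce^{-cy^2}$. Suppose that some eigenvalue, say $\mu_1$, is negative, and let $m$ be a median of $\mathcal V-\mu_1\mathcal N_1^2/2$. By independence,

$$P(\mathcal V<-y)\ge\tfrac12P\big(|\mu_1|\mathcal N_1^2>2(y+m)\big).$$

The right side decreases only exponentially in $y$, a contradiction.

*Proof of Remark 3:* Take $m$ mutually orthogonal planes, and in each of them three unit vectors with sum 0. Let $F$ be uniform on these $3m$ vectors and let $f$ be the scalar product. This kernel is canonical and satisfies (P). The least value of $f$ is $-1/2$, with probability $2/(3m)$. The least value of $V_3$ is $-3/2$, with probability $2/(9m^2)$. Therefore

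$$\lim_{t\to\infty}Ee^{-tV_3}\big/(Ee^{-tf})^3=3m/4,$$

which is unbounded in $m$.

**b) About the main application.**

For the Haar wavelet and the uniform law, the four terms of (GLZ) are

$$n2^{-\ell/2}\sqrt x,\qquad n2^{-\ell}x,\qquad \sqrt n\,2^{-\ell/2}x^{3/2},\qquad x^2.$$

The Gaussian term is the largest only if $x\le\min\big(2^\ell,\sqrt n,(n^22^{-\ell})^{1/3}\big)$. In (2) it remains the largest up to $x=n^22^{-\ell}$. Its constant 2 is that of the lower deviation bound of Laurent and Massart [16, Lemma 1] for Gaussian quadratic forms.

For kernels with *non-negative values*, sub-Gaussian lower tails for the complete U-statistic are known. See Janson [14] for counts in random subsets, and Bachmann and Peccati [3] for Poisson U-statistics. These results do not cover kernels which change sign, as $f_\ell$ does. The limit $X$ above shows that no uniform sub-Gaussian bound can hold for those.

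**c) About Theorem 2 and the method.**

For fixed $f$ and $t=\beta/n$, the last expectation in Theorem 2 tends to $Ee^{-\beta\mathcal V}$. So this bound is asymptotically exact for every spectrum, apart from the factor 2.

The quantity $Ee^{-tV_n}$ is the partition function of a gas with pair potential $\pi_2f$. At the scale $t=\beta/n$, bounds uniform in $n$ were obtained recently for logarithmic, Coulomb, Riesz and square integrable potentials [8, 9, 10, 22], and determinant limits are studied in [9, 22]. Those works allow singular kernels, which we do not. The bounds here are explicit and hold for every law and every $t$. To our knowledge they are new.

Several ideas are borrowed. The Gaussian representation in step 3 below is the sine-Gordon transformation; see [11, 15] for its use with symmetric charges. Combining an integration by parts with the Cauchy–Schwarz inequality is Mermin's classical form of the Bogoliubov inequality [17]. Mermin also showed that the Debye–Hückel approximation is a one-sided bound for the one-component plasma [18], and Theorem 2 is a statement of that kind. Finally, we bound a functional by studying its possible maximisers, as Regev and Stephens-Davidowitz do for theta functions of lattices [20]. Here the maximisation is over the intensity measure and, for Theorem 1, over $t$ as well.

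## 3. Proofs

Scalar products are written $u\cdot v$ and Hilbert norms $|u|$. We denote by $\mathbb H$ the space of square summable sequences. Hypothesis (P) is in force, so that all $\mu_k$ are positive.

**1: The kernel as a scalar product**

Let $u^{[m]}=(\sqrt{\mu_k}\,e_k)_{k\le m}$. For every measurable set $B$,

$$\Big|\int_Bu^{[m]}dF\Big|^2\le\iint_{B\times B}\pi_2f\,dF\,dF\le bF(B)^2.$$

For a unit vector $v$, this forces the set $B=\{v\cdot u^{[m]}>\sqrt b\}$ to be null. Using countably many $v$, we get $|u^{[m]}|^2\le b$ almost surely. Letting $m$ increase and modifying on a null set, we obtain:

**Lemma 1.** *There is a measurable map $u:\mathbb X\to\mathbb H$ with $|u|^2\le b$ such that, almost surely, $|u(\xi)|^2=\Delta(\xi)$ and $\pi_2f(\xi,\eta)=u(\xi)\cdot u(\eta)$.*

**2: Poissonization**

For a finite measure $\Lambda$ on $\mathbb X$, let $(\zeta_i)$ be the points of a Poisson process with intensity $\Lambda$, and set

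$$\mathcal L(t,\Lambda)=E\exp\Big(-t\sum_{i<j}u(\zeta_i)\cdot u(\zeta_j)\Big).$$

This is finite, since the exponent is at most $tb/2$ times the number of points.

Let $q$ be bounded with $Eq(\xi)=0$. Then $M_m=V_m+\sum_{i\le m}q(\xi_i)$ is a martingale, so $Ee^{-tM_m}$ is non-decreasing in $m$. Moreover $P(N\ge n)\ge1/2$, because the median of the Gamma law with shape $n$ is less than $n$ [7]. Hence $Ee^{-tM_n}\le2Ee^{-tM_N}$. Summing over the values of $N$, and absorbing the factors $e^{-tq(\xi_i)}$ in the intensity, we get:

**Lemma 2.** *For every $t\ge0$,*

$$\tfrac12Ee^{-tM_n}\le Ee^{-tM_N}=\exp\big(nE(e^{-tq}-1)\big)\,\mathcal L(t,ne^{-tq}F).$$

**3: Gaussian representation**

Let $g$ be a standard Gaussian vector in $\mathbb R^d$, and let $\nu$ be a finite measure with compact support in $\mathbb R^d\setminus\{0\}$. For $t\ge0$ and $u\in\mathbb R^d$ we define

$$c_u=e^{t|u|^2/2}\cos(\sqrt t\,u\cdot g),\qquad s_u=e^{t|u|^2/2}\sin(\sqrt t\,u\cdot g),$$

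$$W=\int(c_u-1)\,\nu(du),\qquad \Xi(t,\nu)=Ee^W.$$

For any vectors $u_1,\dots,u_m$, the Gaussian characteristic function gives

$$\exp\Big(-t\sum_{j<k}u_j\cdot u_k\Big)=E\prod_j(c_{u_j}+\mathrm i\,s_{u_j}).$$

If the $u_j$ form a Poisson process with intensity $\nu$, the mean of the right side is $E\exp\int(c_u+\mathrm i\,s_u-1)\,\nu(du)$. The modulus of this last exponential is $e^W$. This proves:

**Lemma 3.** *For a Poisson process $(u_j)$ with intensity $\nu$, we have $E\exp(-t\sum_{j<k}u_j\cdot u_k)\le\Xi(t,\nu)$.*

The heart of the matter is the next lemma, which is proved in the two appendices. We put $G_0(y)=\frac12(y-\log(1+y))$.

**Lemma 4.** *Let $\nu$ be a finite measure with finite support in $\mathbb R^d\setminus\{0\}$.*

*(a) If $\nu$ is carried by the closed unit ball, then for every $t\ge0$,*

$$\log\Xi(t,\nu)\le\frac{\cosh t-1}2\iint(u\cdot v)^2\,\nu(du)\,\nu(dv).$$

*(b) In all cases,*

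$$\log\Xi(1,\nu)\le\operatorname{tr}G_0\Big(\int\frac{e^{|u|^2}-1}{|u|^2}\,uu^{\mathsf T}\,\nu(du)\Big).$$

**4: Bounds for the Poisson functional**

We claim that, for every finite $\Lambda$ and every $t>0$,

$$\log\mathcal L(t,\Lambda)\le\frac{\cosh(bt)-1}{2b^2}\iint\big(u(x)\cdot u(y)\big)^2\,\Lambda(dx)\,\Lambda(dy),\tag{4}$$

$$\log\mathcal L(t,\Lambda)\le\operatorname{tr}G_0\Big(\int\frac{e^{t|u|^2}-1}{|u|^2}\,u\otimes u\;d\Lambda\Big).\tag{5}$$

Suppose first that the map $u$ takes finitely many values. They span a space of finite dimension, and points where $u=0$ play no role. Then (4) follows from Lemmas 3 and 4(a), applied to $u/\sqrt b$ and $bt$. Similarly (5) follows from Lemmas 3 and 4(b), applied to $\sqrt t\,u$.

In general, $u$ is a pointwise limit of measurable maps with finitely many values, all of norm at most $\sqrt b$. We use Fatou's lemma on the left sides and dominated convergence on the right sides. In (5) the operators converge in trace norm. Their ordered eigenvalues thus converge in $\ell_1$, which suffices since $G_0$ is Lipschitz on $[0,\infty)$.

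**5: Proof of Theorem 1 and of Corollary 1**

Theorem 1 is Lemma 2 with $q=0$, combined with (4) for $\Lambda=nF$.

Doob's inequality for the submartingale $e^{-tV_m}$ bounds the left side of (1) by $e^{-tx}Ee^{-tV_n}$. The choice $bt=\operatorname{arsinh}(bx/w)$ gives (1).

For (2), comparison of power series gives

$$\frac{\cosh(bt)-1}{b^2}\le\frac{t^2}{2(1-bt/3)}\qquad(0\le t<3/b).\tag{6}$$

We then use the standard consequence of Chernoff's bound [5, §2.4]:

$$Ee^{-tM}\le2\exp\frac{w't^2}{2(1-ct)}\ \text{ for }0<t<\frac1c\quad\Longrightarrow\quad P\big(M\le-\sqrt{2w'x}-cx\big)\le2e^{-x}.\tag{7}$$

With $M=V_n$, $w'=w$ and $c=b/3$, this is (2). □

**6: Proof of Theorem 2**

For $\Lambda=nF$, the operator in (5) has the same non-zero eigenvalues as the kernel $u(x)\cdot u(y)$ on $L_2(n\Delta^{-1}(e^{t\Delta}-1)F)$. So Lemma 2 with $q=0$ gives the first inequality.

The function $y\mapsto(e^{ty}-1)/y$ is increasing. The operator is therefore at most $nb^{-1}(e^{bt}-1)\int u\otimes u\,dF$. With both sequences in decreasing order, $\lambda_k\le nb^{-1}(e^{bt}-1)\mu_k$. The second inequality follows, because $G_0$ is increasing and $e^{G_0(y)}=E\exp(-y(\mathcal N_1^2-1)/2)$. □

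**7: Proof of Theorem 3 and of Corollary 2**

Take $q=(n-1)\pi_1f$ and $\alpha=(n-1)a$, so that $q\ge-\alpha$ and $\alpha\ge0$. Then $M_n=\binom n2(\hat\theta-Ef)$, and

$$w':=w+nEq^2\le\tfrac n{n-1}\operatorname{Var}M_n.$$

Taylor's formula gives $E(e^{-tq}-1)\le\frac12t^2e^{t\alpha}Eq^2$. Also $ne^{-tq}F\le ne^{t\alpha}F$. Put $c=2\alpha+b/3$. By Lemma 2, (4), (6) and the bound $e^{2t\alpha}\le(1-2t\alpha)^{-1}$, we have for $0<t<1/c$

$$\log\big(\tfrac12Ee^{-tM_n}\big)\le\frac{t^2}2e^{t\alpha}nEq^2+\frac{t^2e^{2t\alpha}w}{2(1-bt/3)}\le\frac{w't^2}{2(1-ct)}.$$

We apply (7) and divide by $\binom n2$. This proves Theorem 3.

In Corollary 2, $|f|\le\kappa$, hence $b\le4\kappa$. By orthonormality, $\int f(x,y)^2dy=f(x,x)\le\kappa$. Using $2p(x)p(y)\le p(x)^2+p(y)^2$ and symmetry,

$$\sigma^2\le\iint f(x,y)^2p(x)p(y)\,dx\,dy\le\iint f(x,y)^2p(x)^2\,dx\,dy\le\kappa\|p\|_2^2.$$

It remains to apply (2). □

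## Appendix 1: The tilted Gaussian law

We keep the notation of step 3, with $t>0$ fixed. For a function $\psi$ of $g$ we write $\langle\psi\rangle=E(\psi e^W)/\Xi(t,\nu)$, and we set

$$\rho(u)=\langle c_u\rangle\qquad(u\in\mathbb R^d).$$

The variable $W$ is bounded, and all the derivatives used below grow at most linearly in $g$. This justifies the differentiations under the Gaussian expectation.

**1: Positivity**

**Lemma 5.**

*(i) For $v\in\mathbb R^d$ and $0\le r\le1$, we have $0\le\rho(rv)-1\le r^2(\rho(v)-1)$.*

*(ii) For $u$ in the support of $\nu$, we have $u\cdot\nabla\rho(u)>2(\rho(u)-1)$.*

*(iii) For every $u$, we have $\langle s_u^2\rangle\le\sinh(t|u|^2)$ and $\langle s_u^2\rangle\le e^{t|u|^2}-1-2(\rho(u)-1)$.*

*Proof.* Let $(u_j)$ be a Poisson process with intensity $\nu$, and let $(\varepsilon_j)$ be independent signs. Put $S=\sum\varepsilon_ju_j$ and $Q=\sum|u_j|^2$. For fixed $g$,

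$$e^W=E\prod_j(c_{u_j}+\mathrm i\,\varepsilon_js_{u_j})=E\exp\big(tQ/2+\mathrm i\sqrt t\,S\cdot g\big).$$

Multiplying by $c_v$ and integrating in $g$, we get

$$\Xi(t,\nu)\,\rho(v)=E\big[e^{t(Q-|S|^2)/2}\cosh(t\,v\cdot S)\big].$$

Since $\rho(0)=1$, this means that $\rho(v)=\tilde E\cosh(t\,v\cdot S)$, for a probability $\tilde P$ equivalent to $P$. Both $|S|$ and $Q$ are at most a constant times the number of points. So $S$ has all exponential moments under $\tilde P$.

Now (i) follows from $0\le\cosh(ry)-1\le r^2(\cosh y-1)$.

For (ii), we use $y\sinh y>2(\cosh y-1)$ for $y\ne0$. If $u$ is in the support of $\nu$, then with positive probability the process has exactly one point, close to $u$. In that case $u\cdot S\ne0$, so the inequality is strict.

For (iii), the first bound follows from $s_u^2=\frac12(e^{t|u|^2}-e^{-t|u|^2}c_{2u})$ and $\rho(2u)\ge1$. The second follows from $s_u^2=e^{t|u|^2}-c_u^2$ and $c_u^2\ge2c_u-1$. □

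**2: Integration by parts**

We introduce the random vector $Y$, the matrix $R$ and the vector field $z$:

$$Y=\int s_u\,u\;\nu(du),\qquad R=\langle YY^{\mathsf T}\rangle,\qquad z(u)=\langle s_uY\rangle.$$

**Lemma 6.** *We have*

$$R=\int z(u)u^{\mathsf T}\nu(du),\qquad \nabla\rho(u)=t\,z(u),\qquad \partial_t\log\Xi(t,\nu)=\tfrac12\operatorname{tr}R.$$

*Proof.* The first identity is Fubini's theorem.

Since $\nabla_gs_u=\sqrt t\,c_uu$ and $\nabla_gW=-\sqrt t\,Y$, Gaussian integration by parts gives

$$\langle s_u\,g\rangle=\sqrt t\,\big(\rho(u)u-z(u)\big).$$

On the other hand $\nabla_uc_u=t\,c_uu-\sqrt t\,s_ug$. Averaging gives the second identity.

Finally, $c_u$ depends on $(t,u)$ only through $\sqrt t\,u$, so $\partial_tc_u=u\cdot\nabla_uc_u/(2t)$. Hence

$$\partial_t\log\Xi=\langle\partial_tW\rangle=\tfrac12\int u\cdot z(u)\,\nu(du)=\tfrac12\operatorname{tr}R.\qquad\square$$

**3: Maximisers**

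Let $\mathbb S$ be a finite union of spheres centered at 0, with positive radii. Let $\omega$ be a positive function on $\mathbb S$, constant on each sphere. Let $G$ be either $G_0$ or a positive multiple of $y^2$. For a finite measure $\nu$ on $\mathbb S$ we set

$$T=T_\nu=\int\omega(u)\,uu^{\mathsf T}\nu(du),\qquad J(\nu)=\log\Xi(t,\nu)-\operatorname{tr}G(T_\nu).$$

**Lemma 7.** *Suppose that $\nu\ne0$ maximises $J$ over the finite measures on $\mathbb S$, and let $A=G'(T)$. There is a continuous function $\gamma>0$ on the support of $\nu$ such that, on this support,*

$$\rho(u)-1=\omega(u)\,u\cdot Au,\qquad z(u)=\frac2t\,\omega(u)Au+\gamma(u)u.\tag{a1}$$

*Consequently*

$$R=\frac2tAT+\Gamma,\qquad\text{where }\ \Gamma=\int\gamma(u)\,uu^{\mathsf T}\nu(du).\tag{a2}$$

*Let $\mathcal E$ be the linear span of the support. The matrices $T$, $\Gamma$, $R$ are positive definite on $\mathcal E$ and vanish on $\mathcal E^\perp$. Moreover $z(u)\in\mathcal E$ and, inverses being taken on $\mathcal E$,*

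$$z(u)\cdot R^{-1}z(u)\le\langle s_u^2\rangle.\tag{a3}$$

*Proof.* The derivative of $J$ at $\nu$ in a direction $\nu'$ is $\int\psi\,d\nu'$, where

$$\psi(u)=\rho(u)-1-\omega(u)\,u\cdot Au.$$

The directions $\delta_u$ give $\psi\le0$ on $\mathbb S$. The direction $-\nu$ gives $\int\psi\,d\nu\ge0$. As $\psi$ is continuous, it vanishes on the support of $\nu$. This is the first half of (a1).

Each point $u$ of the support therefore maximises $\psi$ on its sphere. So $\nabla\rho(u)-2\omega(u)Au$ is a multiple of $u$, which we write $t\gamma(u)u$. By Lemma 6 this is the second half of (a1). Taking the scalar product with $u$, we find

$$t\gamma(u)|u|^2=u\cdot\nabla\rho(u)-2(\rho(u)-1).$$

Thus $\gamma$ is continuous, and it is positive by Lemma 5(ii).

Formula (a2) follows from (a1) and Lemma 6. The assertions on $T$ and $\Gamma$ hold because $\omega$ and $\gamma$ are positive. The one on $R$ follows, since $AT=G'(T)T$ is positive semidefinite and vanishes on $\mathcal E^\perp$.

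Since $Y\in\mathcal E$, we have $z(u)\in\mathcal E$. For every $v$, the Cauchy–Schwarz inequality gives

$$(v\cdot z(u))^2=\langle s_u\,v\cdot Y\rangle^2\le\langle s_u^2\rangle\;v\cdot Rv.$$

The choice $v=R^{-1}z(u)$ yields (a3). □

## Appendix 2: Proof of Lemma 4

The measures on $\mathbb S$ with mass at most a given constant form a weakly compact set. By dominated convergence, $\Xi$ is jointly continuous in $(t,\nu)$. The functionals below therefore attain their maximum as soon as they tend to $-\infty$ with the mass.

**1: Reduction of (a) to the unit sphere**

We may suppose $t>0$. Let $\bar\nu$ be the image of $|u|^2\nu(du)$ under $u\mapsto u/|u|$. The double integral in (a) is the same for $\nu$ and $\bar\nu$. Let $\bar W$ correspond to $\bar\nu$. By Jensen's inequality and Lemma 5(i),

$$\log\frac{\Xi(t,\bar\nu)}{\Xi(t,\nu)}\ge\langle\bar W-W\rangle=\int\Big[|u|^2\big(\rho(u/|u|)-1\big)-\big(\rho(u)-1\big)\Big]\nu(du)\ge0.$$

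It is thus enough to prove (a) for measures on the unit sphere.

**2: Proof of (a)**

Let $\mathbb S$ be the unit sphere and $\omega=1$. The double integral in (a) equals $\operatorname{tr}T_\nu^2$. Fix $t_0>0$ and $\varepsilon>0$, and set

$$\phi(t)=(1+\varepsilon)\cosh t-1,\qquad J(t,\nu)=\log\Xi(t,\nu)-\tfrac12\phi(t)\operatorname{tr}T_\nu^2\qquad(0\le t\le t_0).$$

We show that $J\le0$. Since $\varepsilon$ and $t_0$ are arbitrary, (a) will follow.

We have $\operatorname{tr}T_\nu^2\ge\nu(\mathbb S)^2/d$, hence

$$J(t,\nu)\le(e^{t_0/2}-1)\,\nu(\mathbb S)-\varepsilon\,\nu(\mathbb S)^2/(2d).$$

So $J$ attains its maximum at some pair $(t,\nu)$. Suppose that this maximum is positive. Then $t>0$ and $\nu\ne0$. Lemma 7 applies with $A=\phi(t)T$. With $\beta=2\phi(t)/t$, it gives on the support of $\nu$

$$z(u)=\beta Tu+\gamma(u)u,\qquad |R^{-1/2}z(u)|\le\sqrt{\sinh t},\tag{a4}$$

the inequality coming from (a3) and Lemma 5(iii).

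We introduce three positive numbers:

$$r=(\operatorname{tr}R)^{1/2},\qquad \tau=(\operatorname{tr}T^2)^{1/2},\qquad m=\operatorname{tr}(TR^{1/2}).$$

The Cauchy–Schwarz inequality for matrices gives $m\le r\tau$. Taking traces in (a2),

$$r^2-\beta\tau^2=\int\gamma\,d\nu>0.\tag{a5}$$

From $\int zu^{\mathsf T}d\nu=R$ and $\int uu^{\mathsf T}d\nu=T$ we get

$$\int u\cdot z\,d\nu=r^2,\qquad \int Tu\cdot R^{-1/2}z\,d\nu=m,\qquad \int u\cdot R^{1/2}u\,d\nu=m.$$

Writing $u\cdot z=R^{1/4}u\cdot R^{-1/4}z$ and using Cauchy–Schwarz again, we obtain

$$\int z\cdot R^{-1/2}z\,d\nu\ge r^4/m.$$

We now combine these relations with (a4) and (a5), recalling that $|u|=1$ and $\gamma>0$:

$$\begin{aligned}
\sqrt{\sinh t}\;(r^2-\beta\tau^2)&\ge\int\gamma\,u\cdot R^{-1/2}z\,d\nu=\int(z-\beta Tu)\cdot R^{-1/2}z\,d\nu\\
&\ge\frac{r^4}m-\beta m\ \ge\ \frac{r^3}\tau-\beta r\tau\ =\ \frac r\tau\,(r^2-\beta\tau^2).
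\end{aligned}$$

By (a5) we may divide, and we find $r^2\le\tau^2\sinh t$. Lemma 6 then gives

$$\partial_tJ(t,\nu)=\tfrac12\big(r^2-(1+\varepsilon)\tau^2\sinh t\big)<0.$$

Since $t>0$, a slightly smaller value of $t$ gives a larger value of $J$. This contradicts maximality, and (a) is proved.

**3: Proof of (b)**

Let $\mathbb S$ be a finite union of spheres containing the support of the given measure. We take $t=1$, $G=G_0$ and $\omega(u)=(e^{|u|^2}-1)/|u|^2\ge1$. We must show that $J\le0$.

For every finite measure $\nu$ on $\mathbb S$, we have $\log\Xi(1,\nu)\le\int(e^{|u|^2/2}-1)\,d\nu$ and $\operatorname{tr}T=\int(e^{|u|^2}-1)\,d\nu$. Therefore

$$J(\nu)\le-\frac12\int\big(e^{|u|^2/2}-1\big)^2d\nu+\frac d2\log(1+\operatorname{tr}T),$$

which tends to $-\infty$ with the mass. So $J$ has a maximiser $\nu$.

Suppose $\nu\ne0$. In Lemma 7 we have $2A=T(I+T)^{-1}$, that is, $I-2A=(I+T)^{-1}$. By (a3), the second bound of Lemma 5(iii) and (a1), on the support of $\nu$,

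$$z\cdot R^{-1}z\le\omega(u)\big(|u|^2-2u\cdot Au\big)=\omega(u)\,u\cdot(I+T)^{-1}u.$$

Integration gives

$$\int z\cdot R^{-1}z\,d\nu\le2\operatorname{tr}A.\tag{a6}$$

In the other direction, put $v=T^{-1}u$. Since $\omega\ge1$,

$$z\cdot R^{-1}z\ge2v\cdot z-v\cdot Rv\ge2v\cdot z-\omega(u)\,v\cdot Rv.$$

Both $\int v\cdot z\,d\nu$ and $\int\omega\,v\cdot Rv\,d\nu$ equal $\operatorname{tr}(T^{-1}R)$. By (a2), and since $A$ vanishes on $\mathcal E^\perp$,

$$\int z\cdot R^{-1}z\,d\nu\ge\operatorname{tr}(T^{-1}R)=2\operatorname{tr}A+\operatorname{tr}(T^{-1}\Gamma)>2\operatorname{tr}A.$$

This contradicts (a6). The maximiser is therefore $\nu=0$, where $J=0$. □
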